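# A Near-Linear Time EPTAS for Minimum Cost Multi-covering with Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Cost Multi-Covering (MCMC) problem asks for one disk around each of $m$ servers such that each of $n$ clients $c$ lies in at least $k(c)$ disks and the sum of the $\alpha$-th powers of the radii is minimum. Huang, Feng, Wang and Xu gave a PTAS in $\mathbb{R}^d$ with running time $n^{O(1)}m^{O(1/\epsilon)^{O(d/\alpha)}}$. We remove $\epsilon$ from the exponent of the input size $N=n+m$. For fixed $d\ge1$ and $\alpha>0$, and for arbitrary demands, we compute a $(1+\epsilon)$-approximation deterministically in time
$$2^{O(\epsilon^{-d}\log^{d+1}(1/\epsilon))}\,N\log^4N$$
on a real RAM. The same bound holds in metrics of doubling dimension $d$. For those metrics and integer $d$, we also show that the term $\epsilon^{-d}$ in the exponent is necessary under Gap-ETH. The main tool is a *ring cover*, which accounts for each server–client pair at a single scale. Disk counts in a ring cover can be rounded even when no server is idle.

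## 1 Introduction

An instance of the Minimum Cost Multi-Covering (MCMC) problem consists of a set $C$ of $n$ *clients* and a set $S$ of $m$ *servers* in a metric space, together with a demand $k(c)\in\{1,\dots,m\}$ for each client. A radius assignment $\gamma:S\to\mathbb{R}_{\ge0}$ places a *disk* (a closed ball) of radius $\gamma(s)$ around each server $s$. It is a *disk $k$-cover* if every client $c$ lies in the disks of at least $k(c)$ servers. Its cost is $\sum_s\gamma(s)^\alpha$, where $\alpha>0$ is a constant. We write $OPT$ for the minimum cost of a disk $k$-cover, and $N=n+m$.

The problem models power assignment in a wireless network that must tolerate failures. Each server supplies only one disk, so disks of very different sizes may compete for a center. Large demands may also force many disks of similar size into a small region. Both features make MCMC harder to handle than ordinary disk covering.

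### 1.1 Related Works

With unit demands, the problem is already NP-hard in the plane for $\alpha>1$ [3, 4]. Lev-Tov and Peleg [2] gave a PTAS for unit demands and $\alpha=1$, and Bilò *et al.* [3] gave one for $\alpha\ge1$ in fixed dimension. Bandyapadhyay and Varadarajan [9] obtained a quasi-polynomial scheme for unit demands in general metrics.

For larger demands, the ratios of Abu-Affash *et al.* [5] and of Bar-Yehuda and Rawitz [6] grow with the largest demand. Bhowmick, Varadarajan and Xue [7] achieved a constant ratio in fixed dimension. Bhowmick, Inamdar and Varadarajan [8] did so in general metrics. Huang, Feng, Wang and Xu [1] then found a PTAS for arbitrary demands in $\mathbb{R}^d$, with running time $n^{O(1)}m^{O(1/\epsilon)^{O(d/\alpha)}}$. We know of no earlier *efficient* PTAS (EPTAS) for MCMC, that is, no scheme with running time $f(\epsilon)N^{O(1)}$, even in the plane.

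Dynamic programs over hierarchical partitions have also led to approximation schemes for sum-of-radii clustering [10, 11], and to near-linear time schemes for $k$-median and facility location in doubling metrics [12]. In these problems each client is served once.

### 1.2 Our Contributions and Main Ideas

The dynamic program of [1] stores numbers between $0$ and $m$ for each small sub-box of a box. They count the disks that cover the sub-box and the servers reserved in it, and they are the reason why $\epsilon$ appears in the exponent of $m$. Direct rounding fails. Rounding a disk count down loses coverage. Rounding it up calls for additional servers, and every nearby server may already have a smaller disk. Enlarging such a disk gives nothing to the clients it already covers.

We first change the accounting. Every server–client pair is assigned to exactly one level of a hierarchy, so a disk is cut into concentric rings. A level requests radii from groups of servers and is credited only with its own pairs. Several levels can then use the same server without double counting, and increasing a request never harms another level. A system of credits makes the prices of the rings of one disk telescope.

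We then round the requests of each box to bundles of a common size. The numbers of bundles depend only on $\epsilon$. The coverage that a box inherits from its distant ancestors is a single integer. We never round this integer. Instead, we store the optimal price as a monotone step function of it and round the values of that function.

**Theorem 1.1.** *Fix $d\ge1$ and $\alpha>0$. Let $(S,C,k)$ be an MCMC instance in $\mathbb{R}^d$, under any norm, or in a metric of doubling dimension at most $d$. For every $0<\epsilon\le1/2$, a disk $k$-cover of cost at most $(1+\epsilon)OPT$ can be computed deterministically in time*
$$2^{O(\epsilon^{-d}\log^{d+1}(1/\epsilon))}\,N\log^4N .$$

Time is measured on a real RAM on which a distance or a power is evaluated in constant time. Doubling dimension at most $d$ means that every disk can be covered by $2^d$ disks of half its radius. In such metrics the exponent in Theorem 1.1 is optimal up to logarithmic factors.

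**Theorem 1.2.** *Fix an integer $d\ge1$ and $\alpha>0$. Under Gap-ETH there is a constant $c_0>0$ such that no algorithm computes $(1+\epsilon)$-approximations for MCMC in metrics of doubling dimension at most $d$ in time $2^{c_0\epsilon^{-d}}N^{O(1)}$.*

The metrics in Theorem 1.2 are not Euclidean. We do not claim that the dependence on $\epsilon$ is optimal in $\mathbb{R}^d$.

Several ingredients come from earlier work. From [1] we take the plan of optimizing pieces of disks and choosing the actual centers afterwards, and the duplication of disks that cross box boundaries. Our assignment of pairs to levels resembles a well-separated pair decomposition [14]. Tying the precision of a disk to the level that cuts it follows Arora [15]. The hierarchy is a variant of Talwar's [16] and replaces the shifted grids of [13]. Bundling is the linear grouping of Fernandez de la Vega and Lueker [17]. The compression of monotone tables follows Halman *et al.* [18] and Henzinger *et al.* [19].

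## 2 Preliminaries

Let $P=S\cup C$, and write $\|xy\|$ for distance. We use only the following property, which holds in both settings of Theorem 1.1.

**Packing.** For $0<r\le D$, a subset of $P$ of diameter at most $D$ whose points are pairwise at least $r$ apart has $O((D/r)^d)$ points.

Hidden constants depend only on $d$ and $\alpha$. We fix an integer $q\ge5$, to be chosen in Section 7, and put
$$\eta=2^{-q},\qquad \delta_i=\eta2^i .$$

**Lemma 2.1.** *In $O(N\log N)$ time we can either find that $OPT=0$, or rescale the distances so that $OPT\ge m/\eta$ and partition the instance into sub-instances of diameter $(N/\eta)^{O(1)}$ whose optimal costs sum to $OPT$.*

*Proof.* In constant doubling dimension, a graph on $P$ with $O(N)$ edges that preserves distances within a factor $2$ can be built deterministically in $O(N\log N)$ time [20]. Let $G_t$ consist of its edges of length at most $t$. By binary search over the edge lengths, find the least $R\ge0$ such that every client $c$ has at least $k(c)$ servers in its component of $G_R$. If $R=0$, zero radii are feasible.

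Otherwise, a cover with largest radius $r$ connects each client in $G_{2r}$ to all servers covering it, so $r\ge R/2$. Giving every server radius $NR$ is feasible. Hence
$$(R/2)^\alpha\le OPT\le m(NR)^\alpha,$$
and optimal radii are at most $R'=m^{1/\alpha}NR$. Take the components of $G_{2R'}$ as sub-instances. They have diameter at most $2NR'$, and no optimal disk covers a client in another component. Finally, rescale so that $R=2(m/\eta)^{1/\alpha}$. ∎

Up to and including Theorem 7.1 we work with one sub-instance, and $P,N,m,OPT$ refer to it. Let $h$ be the least positive integer with $\delta_h\ge\operatorname{diam}(P)$. We use two hierarchies on $P$, fine *cells* and coarse *boxes*. Sets at different levels are treated as different objects even if they contain the same points.

**Cells.** We use a standard net-tree (see [21]). For $j\ge-q-1$, choose nested sets $Y_j\supseteq Y_{j+1}$ in $P$ such that the points of $Y_j$ are more than $2^j$ apart and every point of $P$ is within $2^j$ of $Y_j$. Link each point of $P$ to a nearest point of $Y_{-q-1}$, and each point of $Y_j$ to a nearest point of $Y_{j+1}$.

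For $0\le i\le h$, a *level-$i$ cell* $U$ consists of the points whose links lead to a given $u\in Y_{i-q-1}$, called its *center*. We have $u\in U$, and all points of $U$ are within $\delta_i$ of $u$. Level-$i$ centers are more than $\delta_i/2$ apart. For $i<h$, the cell $U$ lies in one level-$(i+1)$ cell, its *parent* $\hat U$. Let $w(U)$ be the number of servers in $U$.

The nets are built greedily from coarse to fine. Each point keeps a list of the $O(\eta^{-d})$ points of $Y_j$ within distance $2^{j+q+3}$ of it. Candidates for this list are linked to members of the previous list, so each net takes $\eta^{-O(1)}N$ time.

**Boxes.** A *box tree* is a sequence of partitions of $P$, at levels $0,\dots,h$, each refining the next, with the single part $P$ at level $h$. The parts are called boxes. We write $B_i(x)$ for the level-$i$ box containing $x$, and $\operatorname{lev}(B)$ for the level of $B$. Let $\nu_i(x,r)$ be the number of level-$i$ boxes that meet the disk of radius $r$ around $x$.

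**Lemma 2.2.** *There is a family of $2^{4q^2}$ box trees, each constructible in $\eta^{-O(1)}Nh$ time, with the following properties.*

1. *Every level-$i$ box has diameter at most $2^i$ and has $O(1)$ children.*
2. *Let $x\in P$ and $\delta_i\le r\le2^i$. Then $\nu_i(x,r)\le\eta^{-O(1)}$ in every tree, and $\mathbb{E}[\nu_i(x,r)-1]=O(r/2^i)$ for a uniformly random tree of the family.*

*Proof.* Put $p=2q$. Choose $\theta_0,\dots,\theta_{p-1}$ independently and uniformly from the multiples of $2^{-p}$ in $[0,1)$. There are $2^{4q^2}$ outcomes. Let $R_j=(1+\theta_{j\bmod p})2^{j-3}$.

Fix an order on $P$, and let $\operatorname{rep}_i(x)$ be the first point of $B_i(x)$. For $i<0$ put $\operatorname{rep}_i(x)=x$. For $j=0,1,\dots,h+p-1$, let the label $\ell_j(x)$ be the first point of $Y_{j-3}$ within distance $R_j$ of $\operatorname{rep}_{j-p}(x)$. Two points share a level-$i$ box if they agree on $\ell_i,\dots,\ell_{i+p-1}$.

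This is not circular, since $\ell_j$ depends only on earlier labels. Each label is read from the lists above, which gives the time bound. The label $\ell_{i+p}$ is constant on level-$i$ boxes, so the partitions are nested. For $j\ge h$ the net $Y_{j-3}$ is a single point, so level $h$ has one box.

By induction on $j$, we have $\|x\,\ell_j(x)\|\le2^{j-p}+2^{j-2}\le2^{j-1}$, and level-$j$ boxes have diameter at most $2^j$. By packing, $\ell_j$ takes $O(1)$ values on any set of diameter at most $2^{j+1}$. The children of a level-$i$ box are distinguished by $\ell_{i-1}$. This proves (1).

For $i\le j<i+p$, let $E_j$ be the event that $\big|\|xy\|-R_j\big|\le r+2^{j-p}$ for some $y\in Y_{j-3}$. Only $O(1)$ points $y$ can qualify, so $\Pr[E_j]=O(r/2^j+2^{-p})$. If $E_j$ fails, $\ell_j$ is constant on the disk of radius $r$ around $x$. Therefore
$$\nu_i(x,r)\le\prod_{j=i}^{i+p-1}\big(1+O(1)\cdot\mathbf 1_{E_j}\big).$$
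The product is at most $2^{O(p)}=\eta^{-O(1)}$. Its factors depend on different $\theta$'s and are independent. Its expectation is thus at most $\exp(O(r/2^i+p2^{-p}))$. Since $p2^{-p}\le\eta\le r/2^i\le1$, this proves (2). ∎

### 2.1 Overview of Our Approach

1. We assign every server–client pair to one level of a box tree (Section 3).
2. We define ring covers and their prices, and single out the regular ones (Section 4).
3. We turn any ring cover into a disk $k$-cover of almost the same cost (Section 5).
4. We show that some tree of the family has a regular ring cover of price close to $OPT$ (Section 6).
5. We find an almost cheapest regular ring cover on each tree (Section 7).

The lower bound is proved in Section 8.

## 3 Reach of a Cell and Rings

Fix a box tree. For $x\in P$, let
$$\rho_i(x)=\min\{2^i,\ \operatorname{dist}(x,P\setminus B_i(x))\},$$
where the distance to the empty set is infinite. This quantity is nondecreasing in $i$. It also satisfies $|\rho_i(x)-\rho_i(y)|\le\|xy\|$. For points in the same box this is the triangle inequality, and for points in different boxes both values are at most $\|xy\|$.

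**Definition 1.** Let $U$ be a level-$i$ cell with center $u$. Its *reach* and its *zone* are
$$a(U)=\tfrac12\rho_i(u)+13\delta_i,\qquad Z(U)=\{x\in P:\|ux\|<a(U)\}.$$
The cell is *deep* if $\rho_i(u)\ge26\delta_i$, and *shallow* otherwise.

Note that $U\subseteq Z(U)$, and that $a(U)\le2^i$ because $\eta\le1/32$.

For a client $c$, let $\pi_i(c)$ be the center of the level-$i$ cell containing $\operatorname{rep}_{i-q}(c)$. Then $\|c\,\pi_i(c)\|\le2\delta_i$, and $\pi_i$ is constant on every box of level at most $i-q$. For a level-$i$ cell $U$ with center $u$, put $\operatorname{est}(U,c)=\|u\,\pi_i(c)\|+3\delta_i$. The triangle inequality gives
$$\|xc\|\le\operatorname{est}(U,c)\le\|xc\|+6\delta_i\qquad\text{for all }x\in U.\tag{3.1}$$

**Definition 2.** A cell $U$ is *near* a client $c$ if $\operatorname{est}(U,c)<a(U)$. The *ring* of a cell $U$ of level less than $h$ is the set of clients $c$ such that $\hat U$ is near $c$ and $U$ is not.

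By (3.1), if $U$ is near $c$ then $c\in Z(U)$.

**Lemma 3.1.** *Let $U$ be a cell of level $i<h$. Then $a(\hat U)\ge a(U)+6\delta_{i+1}$, and if $U$ is near a client then so is $\hat U$. Every level-$h$ cell is near every client.*

*Proof.* Let $u$ and $\hat u$ be the two centers. Since $u\in\hat U$, we have $\rho_{i+1}(\hat u)\ge\rho_i(u)-2\delta_i$. Hence
$$a(\hat U)\ge\tfrac12\rho_i(u)-\delta_i+26\delta_i=a(U)+6\delta_{i+1}.$$
Applying (3.1) twice with $x=u$ gives $\operatorname{est}(\hat U,c)\le\operatorname{est}(U,c)+6\delta_{i+1}$, which proves the second claim. At level $h$, estimates are at most $7\delta_h$ and reaches are at least $13\delta_h$. ∎

The *level of a pair* $(s,c)\in S\times C$ is the least $i$ such that the level-$i$ cell of $s$ is near $c$. By Lemma 3.1 it exists. It equals $i\ge1$ exactly when $c$ lies in the ring of the level-$(i-1)$ cell of $s$.

**Lemma 3.2.** *Let $U$ be a level-$i$ cell and let $s\in U$. If $U$ is deep, then $Z(U)$ lies in one level-$i$ box. If $U$ is shallow, then $a(U)<26\delta_i$, and the disk of radius $27\delta_i$ around $s$ contains $Z(U)$ and meets at least two level-$i$ boxes.*

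*Proof.* If $U$ is deep, then $a(U)\le\rho_i(u)$. If it is shallow, then $\rho_i(u)<26\delta_i<2^i$. So $a(U)<26\delta_i$, and some point outside $B_i(u)$ is within $26\delta_i$ of $u$. The claims follow from $\|su\|\le\delta_i$. ∎

## 4 Regular Ring Cover

A *slot* is a pair $(B,U)$, where $B$ is a box of some level $i\ge1$, $U$ is a cell of level $i-1$, and $B$ meets $Z(\hat U)$. We use three facts about slots.

- A box has $O(\eta^{-d})$ slots, by packing. A cell has $\eta^{-O(1)}$ slots, by Lemma 2.2.
- If $\hat U$ is deep, then $U$ has exactly one slot, and its box is the one containing $\hat U$.
- If $U$ is deep, it lies in one level-$i$ box $B$, and $(B,U)$ is a slot. We call it the *home slot* of $U$.

The *menu* of a level-$(i-1)$ cell $U$ consists of $a(\hat U)$ and the multiples of $\delta_i$ in $[a(U),a(\hat U)]$. It has $O(1/\eta)$ elements. A *request* in the slot $(B,U)$ is a radius $t$ from this menu. It is *full* if $t=a(\hat U)$.

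The request *serves* a client $c$ if $c$ lies in $B$ and in the ring of $U$, and either the request is full or $t\ge\operatorname{est}(U,c)$. In both cases (3.1) shows that a disk of radius $t$ around any server of $U$ covers $c$.

Let $k_0(c)$ be the number of servers $s$ for which $(s,c)$ has level $0$.

**Definition 3.** A *ring cover* gives each slot $(B,U)$ a multiset $X(B,U)$ of at most $w(U)$ requests. It also gives each deep cell $U$ of level $1,\dots,h-1$ an integer *credit* $z(U)\ge0$. All other cells have credit $0$. Let $\phi_B(c)$ be the number of requests in slots of $B$ that serve $c$. The following conditions must hold.

- **(C1)** If $z(U)>0$, the home slot of $U$ contains at least $z(U)$ requests.
- **(C2)** The slots of the children of $U$ together contain at least $z(U)$ full requests.
- **(C3)** Every client $c$ satisfies $k_0(c)+\sum_{i=1}^h\phi_{B_i(c)}(c)\ge k(c)$.

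The *price* of a box $B$ is
$$\sum_{U}\ \sum_{t\in X(B,U)}t^\alpha\ -\sum_{U:\ (B,U)\text{ is a home slot}}z(U)\,a(U)^\alpha .$$
The price of the ring cover is the sum of the prices of its boxes.

The price of a box is nonnegative, by (C1) and because requests in $(B,U)$ are at least $a(U)$. A credit stands for a server whose disk has already been paid for up to radius $a(U)$.

Let $\Delta=O(1)$ bound the degrees of our box trees. Fix a constant power of two $\kappa\ge2^{\alpha+1}\Delta$, and put
$$\beta=\eta^{d+\alpha+1},\qquad L=\lceil2/\beta\rceil .$$

**Definition 4.** A ring cover is *regular* if each box $B$ of positive level has a *grain* $g_B$, a power of two in $[1,m]$, such that the following hold.

- **(R1)** The grains of a box and its parent differ by a factor of at most $\kappa$.
- **(R2)** Each $X(B,U)$ consists of $w(U)\bmod g_B$ full requests, called the *remainder*, and at most $L$ *bundles*. A bundle is a group of $g_B$ equal requests.
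- **(R3)** If $(B,U)$ is a home slot, then $z(U)$ is a multiple of $g_B$.

The remainder allows a slot to use all servers of $U$ even when $g_B$ does not divide $w(U)$. By (C1) and (R2), the credit in (R3) is at most $Lg_B$.

## 5 Realization of a Ring Cover

**Algorithm 1 (Realization).**

1. Give every server radius $1$.
2. Process the slots in order of increasing level. For a slot $(B,U)$, hand its requests, one each, to the $|X(B,U)|$ servers of $U$ with the largest current radii. A server of radius $r$ that receives the request $t$ takes radius $\max\{r,t\}$.

**Lemma 5.1.** *Given a ring cover of price $W$, Algorithm 1 returns a disk $k$-cover of cost at most $W+m$ in time $\eta^{-O(1)}Nh\log N$.*

*Proof.* Fix a client $c$. The $k_0(c)$ servers whose pair with $c$ has level $0$ cover $c$, because level-$0$ reaches are at most $1$.

Now consider a request in a slot $(B_i(c),U)$ that serves $c$. Its recipient covers $c$ and forms a pair of level $i$ with $c$. So requests serving $c$ at different levels have different recipients, and none of these is counted in $k_0(c)$. At one level, the slots of $B_i(c)$ have disjoint cells, and the requests of one slot go to distinct servers. By (C3), at least $k(c)$ distinct servers cover $c$.

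Step 1 costs $m$, and a request $t$ increases the cost by at most $t^\alpha$. Suppose that the home slot of a cell $U$ with $z(U)>0$ is about to be processed. The children of $U$ are disjoint and have one slot each. By (C2), at least $z(U)$ servers of $U$ therefore already have radius at least $a(U)$. By (C1) and the choice of recipients, at least $z(U)$ requests go to such servers. Each of these requests $t$ increases the cost by at most $t^\alpha-a(U)^\alpha$. Hence Step 2 adds at most $W$.

For the running time, each server takes part in $\eta^{-O(1)}$ sorting operations per level. ∎

## 6 Discretization and Regular Ring Cover

We first derive a ring cover from an optimal solution, and then make it regular. Let $M_B$ be the number of requests in the slots of $B$. The *load* of a ring cover is $\sum_BM_B2^{\alpha\operatorname{lev}(B)}$.

**Lemma 6.1.** *Every tree of the family has a ring cover with $M_B\le m$ for all $B$ such that, over a random tree, the expected price is at most $(1+O(q\eta))OPT$ and the expected load is $O(\eta^{-\alpha})OPT$.*

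*Proof.* **Construction.** Fix an optimal solution. Consider a server $s$ of radius $r$. Let $U_i$ be its level-$i$ cell, with center $u_i$ and reach $a_i$. Call $s$ *active* at level $i\in\{1,\dots,h\}$ if
$$r\ \ge\ a_{i-1}-6\delta_{i-1}\ =\ \tfrac12\rho_{i-1}(u_{i-1})+7\delta_{i-1}.$$
These thresholds increase with $i$ by Lemma 3.1. So the active levels are $1,\dots,i^*$ for some $i^*\ge0$. Activity at level $i$ implies
$$\delta_i\le r\qquad\text{and}\qquad\rho_{i-1}(s)\le2r.\tag{6.1}$$

For $1\le i\le i^*$, let $t_i$ be the least radius in the menu of $U_{i-1}$ that is at least $\min\{a_i,r+6\delta_i\}$. Since $r+6\delta_i\ge a_{i-1}$, we have $t_i\le r+7\delta_i$. For $i<i^*$, activity at level $i+1$ gives $t_i=a_i$, so $t_i$ is full.

The server $s$ puts one request $t_i$ into every slot of $U_{i-1}$. For a deep cell $U$ of level $i\in\{1,\dots,h-1\}$, let $z(U)$ be the number of its servers that are active at level $i+1$. Then $|X(B,U)|\le w(U)$ and $M_B\le m$, and (C1) and (C2) hold.

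**Coverage.** Suppose that $\|sc\|\le r$ and that $(s,c)$ has level $i\ge1$. By (3.1),
$$a_{i-1}\le\operatorname{est}(U_{i-1},c)\le r+6\delta_{i-1}.$$
Thus $s$ is active at level $i$, and $t_i$ is full or at least $\operatorname{est}(U_{i-1},c)$. Since $c\in Z(U_i)$, the pair $(B_i(c),U_{i-1})$ is a slot. The request of $s$ in this slot serves $c$. This proves (C3).

**Price.** We attribute requests and credits to the servers that created them. A server with $i^*=0$ contributes nothing. For any other server, let $n_i$ be the number of slots of $U_{i-1}$, which is the number of level-$i$ boxes meeting $Z(U_i)$. If $U_i$ is deep then $n_i=1$. The server therefore contributes
$$\sum_{i=1}^{i^*}n_it_i^\alpha-\sum_{\substack{1\le i<i^*\\U_i\text{ deep}}}a_i^\alpha\ \le\ t_{i^*}^\alpha+\sum_{\substack{1\le i\le i^*\\U_i\text{ shallow}}}n_i(26\delta_i)^\alpha.\tag{6.2}$$

If $U_i$ is shallow, Lemma 3.2 gives $n_i\le\nu_i(s,27\delta_i)\le2(\nu_i(s,27\delta_i)-1)$. The last expression is always nonnegative, and its expectation is $O(\eta)$ by Lemma 2.2. By (6.1), the expectation of the last sum in (6.2) is at most
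$$\sum_{i:\ \delta_i\le r}O(\eta\,\delta_i^\alpha)=O(\eta r^\alpha).$$

Since $\delta_{i^*}\le r$, we also have $t_{i^*}^\alpha\le r^\alpha(1+O(\delta_{i^*}/r))$. Counting $\delta_{i^*}/r$ as $0$ when $i^*=0$, its expectation is at most
$$\sum_{i:\ \delta_i\le r}\frac{\delta_i}{r}\,\Pr[s\text{ is active at level }i].$$
The levels with $2^i\le4r$ contribute $O(\eta)$ in total. There are at most $q$ other levels, because they satisfy $4r<2^i\le r/\eta$. At such a level, activity implies $\nu_{i-1}(s,2r)\ge2$ by (6.1). This event has probability $O(r/2^i)$, so the level contributes $O(\eta)$.

The expected contribution of $s$ is thus at most $(1+O(q\eta))r^\alpha$. Summing over the servers bounds the price.

**Load.** We always have $n_i\le\nu_i(s,27\delta_i)$, so $\mathbb{E}[n_i]=O(1)$. The expected load due to $s$ is therefore at most $\sum_{i:\delta_i\le r}O(2^{\alpha i})=O(\eta^{-\alpha}r^\alpha)$. ∎

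**Lemma 6.2.** *A ring cover of load $\Lambda$ with $M_B\le m$ for all $B$ can be made regular at an additional price of $O(\eta^{\alpha+1}\Lambda)$.*

*Proof.* **Grains.** Below, $A$ and $B$ range over boxes of positive level, and $D(A,B)$ is their distance in the tree. Put
$$\mu_B=\max_AM_A\,\kappa^{-D(A,B)}.$$
Let $g_B$ be the largest power of two not exceeding $\max\{1,\beta\mu_B\}$. Then $g_B\le m$ and $M_B\le\mu_B\le2g_B/\beta$. The values of $\mu$ at adjacent boxes differ by a factor of at most $\kappa$. As $\kappa$ is a power of two, (R1) follows.

At most $\Delta^j$ boxes are at distance $j$ from $A$, and their levels are at most $\operatorname{lev}(A)+j$. Hence
$$\sum_B\mu_B2^{\alpha\operatorname{lev}(B)}\le\sum_AM_A2^{\alpha\operatorname{lev}(A)}\sum_{j\ge0}(2^\alpha\Delta/\kappa)^j\le2\Lambda.\tag{6.3}$$

**Bundles.** Consider a slot $(B,U)$ with requests $t_1\ge\dots\ge t_x$. Write $g=g_B$ and $b=w(U)\bmod g$. Divide the positions $1,\dots,w(U)$ into an initial block of length $b$, followed by blocks of length $g$. Put full requests in the initial block. If a later block begins at a position $l\le x$, fill it with $g$ copies of $t_l$. Leave the remaining blocks empty.

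The new list $t'_1,\dots,t'_{x'}$ has $x\le x'\le w(U)$ and contains at most $\lceil x/g\rceil\le L$ bundles. So (R2) holds. Moreover, $t'_l\ge t_l$ for $l\le x$. Increasing a request within its menu keeps it full if it was full, and it still serves the clients it served. Thus (C1)–(C3) are preserved. If $(B,U)$ is a home slot, round $z(U)$ down to a multiple of $g$. This gives (R3) and preserves the other conditions.

**Price.** Nothing changes when $g=1$. Otherwise $g\le\beta\mu_B$. We have $t'_{l+g}\le t_l$ whenever $l\ge1$ and $l+g\le x'$, because the block containing position $l+g$ begins after position $l$. So the old requests pay for all new requests except the first $g$. These cost at most $g2^{\alpha\operatorname{lev}(B)}$, and the lost credit is worth at most the same amount.

Each box has $O(\eta^{-d})$ slots. By (6.3), the total increase is $O(\eta^{-d}\beta\Lambda)=O(\eta^{\alpha+1}\Lambda)$. ∎

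Apply Lemma 6.2 to the covers of Lemma 6.1 and take expectations.

**Corollary 6.1.** *Some tree of the family has a regular ring cover of price at most $(1+O(q\eta))OPT$.*

## 7 Finding a Cheap Regular Ring Cover via Dynamic Programming

Fix a tree. Each point has a list of the level-$i$ centers within distance $2^{i+2}$ of it. From these lists we compute all reaches, slots and values $k_0(c)$ in $\eta^{-O(1)}Nh$ time. In this section, $Q$ denotes a quantity of the form $2^{O(q\eta^{-d})}$, whose hidden constant may change between occurrences.

Let $A$ be a box of level $j\ge1$. The *$A$-class* of a client $c\in A$ is the pair $(\pi_{j-1}(c),\pi_j(c))$. Whether a given request in a slot of $A$ serves $c$ depends only on this class. In a regular ring cover we can therefore write
$$\phi_A(c)=f_{A,g_A}(c)+g_A\,y_A(c).\tag{7.1}$$
Here $f_{A,g}(c)$ counts the remainder requests that serve $c$. It is determined by $A$, $g$ and the class of $c$. The function $y_A$ counts the bundles that serve $c$. It is constant on classes, and its values are integers between $0$ and some $L'=O(L\eta^{-d})=2^{O(q)}$.

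**Lemma 7.1.** *Let $B$ be a descendant of $A$ that lies $l\ge0$ levels below it. If $l\le q$, the clients of $B$ belong to $O(2^{-ld}\eta^{-d})$ $A$-classes. If $l>q$, they all belong to the same class.*

*Proof.* Let $j=\operatorname{lev}(A)$. For $l\le q$, the points $\pi_{j-1}(c)$ with $c\in B$ form a set of diameter $O(2^{j-l})$, and distinct ones are more than $\delta_{j-1}/2$ apart. Packing bounds their number as claimed. Given $\pi_{j-1}(c)$, the center $\pi_j(c)$ is within $3\delta_j$ of it, which leaves $O(1)$ possibilities. For $l>q$, both $\pi_{j-1}$ and $\pi_j$ are constant on $B$. ∎

A *state* $\sigma$ of a level-$i$ box $B$ specifies the following.

- For each proper ancestor $A$ at most $q$ levels above $B$, it gives a grain $g_A$ and the values of $y_A$ on the classes that meet $B$. These grains obey (R1).
- If $1\le i<h$, it gives the credits of the deep level-$i$ cells inside $B$. They lie in $\{0,g,\dots,Lg\}$, where $g$ is the grain of the parent of $B$.

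For $i\ge1$, a *move* $\tau$ from $\sigma$ specifies a grain $g_B$ obeying (R1) and a function $y_B$. If $i\ge2$, it also specifies credits in $\{0,g_B,\dots,Lg_B\}$ for the deep level-$(i-1)$ cells inside $B$.

Consider the ways to fill the slots of $B$ according to (R2), with at most $w(U)$ requests in $(B,U)$. Call a filling *valid* if it produces $y_B$, satisfies (C1) for the credits in $\tau$, and satisfies (C2) for the credits in $\sigma$. By the facts in Section 4, these conditions involve only slots of $B$. Let $\operatorname{price}_B(\sigma,\tau)$ be the least price of $B$ under a valid filling, or $\infty$ if there is none.

**Lemma 7.2.** *Each box has at most $Q\log N$ states and at most $Q\log N$ state–move pairs. Each value $\operatorname{price}_B(\sigma,\tau)$, with a filling that attains it, can be computed in time $Q$.*

*Proof.* There are $O(\log N)$ choices for the highest grain involved, and $O(1)$ choices for each of the at most $q$ others. Summing Lemma 7.1 over $l$ shows that a state and a move contain $O(\eta^{-d})$ values of the functions $y$. They also contain $O(\eta^{-d})$ credits. Each of these numbers has $2^{O(q)}$ possibilities. This proves the counts.

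To compute a price, scan the slots of $B$ one at a time. Maintain a table of least total request costs, indexed by

- the contribution to $y_B$ so far, and
- for each deep level-$i$ cell inside $B$, the number of full bundles placed so far in the slots of its children.

The table has at most $Q$ entries. A filling of one slot is given by the number of bundles of each menu radius. There are $(L+1)^{O(1/\eta)}\le Q$ such fillings, since $d\ge1$. The bound $w(U)$ and (C1) are checked slot by slot. At the end we check $y_B$ and (C2), taking the fixed remainders into account, and subtract the value of the credits in $\tau$. ∎

We now define the table $F_B(\sigma,K)$. The integer $K\ge0$ stands for the sum of $\phi_A$ over the ancestors $A$ more than $q$ levels above $B$. By Lemma 7.1, this sum is the same for all clients of $B$.

**Leaf boxes.** If $B$ has level $0$, put $F_B(\sigma,K)=0$ when every client $c\in B$ satisfies
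$$k_0(c)+K+\sum_{A\text{ recorded in }\sigma}\phi_A(c)\ge k(c),$$
with $\phi_A$ given by (7.1). Otherwise put $F_B(\sigma,K)=\infty$.

**Internal boxes.** A state $\sigma$ and a move $\tau$ of $B$ determine, by restriction, a state $\sigma_{B'}$ of each child $B'$. The ancestor $A$ that lies $q$ levels above $B$ is recorded in $\sigma$ but not in $\sigma_{B'}$. By Lemma 7.1, $\phi_A$ takes a single value $K_{B'}$ on the clients of $B'$. Put $K_{B'}=0$ if $A$ does not exist or $B'$ has no client. Define
$$F_B(\sigma,K)=\min_\tau\Big\{\operatorname{price}_B(\sigma,\tau)+\sum_{B'\text{ child of }B}F_{B'}(\sigma_{B'},K+K_{B'})\Big\}.\tag{7.2}$$

The root has only the empty state, and $F_P(\emptyset,0)$ is the minimum price of a regular ring cover. Indeed, a regular cover supplies a move and a valid filling at every internal box, and passes all leaf tests. Conversely, unfolding a finite value of (7.2) yields grains, fillings and credits that obey (R1)–(R3). Each credit is checked against (C1) in the box that chooses it, and against (C2) in the child containing its cell. The leaf tests are exactly (C3).

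Tabulating all values of $K$ would cost an extra factor of $m$. The next lemma avoids this.

**Lemma 7.3.** *If the minimum price of a regular ring cover on the tree is $W$, then a ring cover of price at most $e^\eta(W+1)$ can be found in time $QN(h+\log N)^4$.*

*Proof.* Put $\xi=1/(Nh)$. Define $\tilde F$ in the same way as $F$, except that at internal boxes every finite value is rounded up to the next number of the form $\xi(1+\eta/h)^j$, with $j\ge0$ an integer. Rounding maps $v\ge0$ to at most $(1+\eta/h)(v+\xi)$.

Let $B$ have level $i$, and let its subtree contain $b$ internal boxes. Since prices are nonnegative, induction gives
$$F_B(\sigma,K)\le\tilde F_B(\sigma,K)\le(1+\eta/h)^i\big(F_B(\sigma,K)+\xi b\big).$$
As $b\le Nh$, the value at the root is at most $e^\eta(W+1)$. Starting from the root with $K=0$, choose at each box a move attaining the minimum in the recurrence for $\tilde F$. All rounding is upward, so this gives a ring cover of price at most $\tilde F_P(\emptyset,0)$.

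A box has price at most $m2^{\alpha h}$, so the finite values of $\tilde F$ are $O(Nhm2^{\alpha h})$. The number of possible rounded values is therefore
$$J=O\big(\eta^{-1}h(h+\log N)\big).$$
By induction, $\tilde F_B(\sigma,\cdot)$ is nonincreasing. We store it as a sorted list of $O(J)$ integer breakpoints with their values.

At a leaf there is at most one breakpoint, found by scanning the clients. At an internal box, each move requires shifting and adding $O(1)$ lists, rounding the sum, and taking its minimum with the current list. This is correct because rounding commutes with taking minima. It takes $O(J)$ time by merging.

There are $O(Nh)$ boxes. By Lemma 7.2, the total time is at most $Q\cdot Nh\cdot J\log N$, which is within the stated bound. ∎

Run this algorithm on all $2^{4q^2}$ trees, and realize the cheapest ring cover found. Corollary 6.1 and Lemma 5.1 give the following.

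**Theorem 7.1.** *For an instance of diameter at most $\delta_h$, a disk $k$-cover of cost at most $(1+O(q\eta))OPT+3m$ can be found deterministically in time $2^{O(q\eta^{-d})}N(h+\log N)^4$.*

*Proof of Theorem 1.1.* Now let $N,m,OPT$ refer to the whole instance. Apply Lemma 2.1, and then apply Theorem 7.1 to every sub-instance that contains a client. All other servers get radius $0$. Since $m\le\eta\,OPT$, the total cost is at most $(1+c_1q\eta)OPT$ for a constant $c_1$. Each sub-instance has $h=O(q+\log N)$, so the total time is $2^{O(q\eta^{-d})}N\log^4N$.

Choose the least $q\ge5$ with $c_1q2^{-q}\le\epsilon$. Then $q=O(\log(1/\epsilon))$ and $1/\eta=O(\epsilon^{-1}\log(1/\epsilon))$. Hence $q\eta^{-d}=O(\epsilon^{-d}\log^{d+1}(1/\epsilon))$. ∎

## 8 Lower Bound in Doubling Metrics

We use the following consequence of Gap-ETH [22, 23], stated in [24, Lemma 3]. Consider CNF formulas with $v$ variables and $M$ clauses, in which each clause has at most three literals and each variable occurs at most three times. There are constants $\lambda_1,\lambda_2\in(0,1)$ such that no $2^{\lambda_1v}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\lambda_2M$ clauses. We may assume that clauses are nonempty and that every variable occurs, so $v/3\le M\le3v$.

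*Proof of Theorem 1.2.* Take the $m=2v$ literals as servers. Let $\mathcal E$ be the family consisting of the clauses and the sets $\{x,\bar x\}$ for the variables $x$.

If the formula is satisfiable, $\mathcal E$ has a hitting set of size $v$. Conversely, a hitting set of size $v+b$ contains both literals of exactly $b$ variables. Set the other variables as the hitting set indicates, and these $b$ arbitrarily. This violates at most $3b$ clauses. In the negative case, every hitting set therefore has size at least $v+\lambda_2v/9$.

**The instance.** Create a client $c^*$ with demand $m$. For each $E\in\mathcal E$, create a client $c_E$ with demand $m-|E|+1$. Let $j$ be the least integer with $2^{dj}\ge4v+1$, and put $\zeta=2^{-j}=\Theta(v^{-1/d})$.

Name the servers by distinct strings of length $j$ over an alphabet of size $2^d$, and do the same for the clients. Two servers, or two clients, whose names first differ at position $l\ge1$ are at distance $2^{-l}$. Set $\|s\,c_E\|=1+\zeta$ if $s\in E$. All other server–client distances are $1$.

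Each side is an ultrametric with distances in $[\zeta,1/2]$, and distances across the sides are at least $1$ and differ by at most $\zeta$. So the triangle inequality holds. A disk of radius at least $1$ is covered by two disks of half its radius, one for each side. A smaller disk consists of the points of one side whose names have a given prefix. Unless it is a single point, extending the prefix by one letter covers it with at most $2^d$ disks of half its radius. The doubling dimension is thus at most $d$.

**The gap.** The client $c^*$ forces every radius to be at least $1$. Given this, $c_E$ is satisfied exactly when some server of $E$ has radius at least $1+\zeta$. So the servers of radius at least $1+\zeta$ must form a hitting set, and any hitting set will do.

Put $\omega=(1+\zeta)^\alpha-1=\Theta(\zeta)$. The cheapest cover with hitting set $H$ costs $2v+\omega|H|$. Take
$$\epsilon=\frac{\lambda_2\,\omega}{10(2+\omega)}=\Theta(v^{-1/d}).$$
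If the formula is satisfiable, a $(1+\epsilon)$-approximate cover costs at most $(1+\epsilon)(2+\omega)v$. Its hitting set then has size at most $v+\lambda_2v/10$, which is impossible in the negative case.

The instance has $N=O(v)$ points, and $\epsilon^{-d}=O(v)$. For a small enough $c_0$, running time $2^{c_0\epsilon^{-d}}N^{O(1)}$ would distinguish the two cases within time $2^{\lambda_1v}$, contradicting Gap-ETH. ∎
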